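# Difference-of-Convex Criticality Is Intractable at Constant Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound from below the cost of finding an approximate critical point of $F=G-H$, where $G$ and $H$ are convex and Lipschitz on $\mathbb R^d$. The algorithm may be randomized, knows $G$ completely, and can minimize exactly the sum of $H$ and any strongly convex function it chooses. For $1$-Lipschitz components and absolute constants $\epsilon_0,c>0$, we prove that it needs $2^{d^c}$ such convex programs to find a point where the two subdifferentials are within distance $\epsilon_0$. If subgradients may be taken within distance $\delta$ of the output, it needs $\Omega(\delta^{-1+\gamma})$ programs for every $\gamma>0$. This holds at an accuracy depending only on $\gamma$, in dimension $\mathrm{polylog}(1/\delta)$, and nearly matches proximal DCA. For stochastic subgradients with second moment at most $\sigma^2$ and initial gap $\Delta$, the same instance shows that the rate $\Delta\sigma^2/(\delta\epsilon^3)$ is nearly optimal, however small $\delta$ is. A dual version applies to the DCA fixed-point residual.

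## 1 Introduction

This paper concerns the difference-of-convex (DC) program
$$\min_{x\in\mathbb R^d}\;F(x):=G(x)-H(x),\tag{1}$$
with $G$ and $H$ convex and $M$-Lipschitz. The usual goal is a *critical point*, where $\partial G(x)$ and $\partial H(x)$ meet. In many models $M$ is moderate while neither component is smooth.

**Example 1 (Sparse robust regression).** With an absolute-value loss and a capped-$\ell_1$ penalty, both components are piecewise linear.

**Example 2 (Ramp loss).** The ramp loss is a difference of two hinge losses. For linear predictors with features of norm at most one, $M=1$.

The DC algorithm (DCA) and its relatives reduce (1) to a sequence of convex programs. Their bounds on the distance between the subdifferentials grow polynomially with a smoothness constant $L$, or with the inverse of a radius $\delta$ within which subgradients may be collected. For convex problems, cutting-plane methods make such dependence logarithmic, at a cost polynomial in $d$. We ask whether any use of convex programming can do the same for (1). The answer is no, even when the accuracy is a fixed fraction of $M$.

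**DC complexity: state of the art.** Nitanda and Suzuki (2017), Xu et al. (2019) and Hu et al. (2024) give stochastic rates under smoothness or for relaxed notions of criticality. Chayti and Jaggi (2026) obtain rates $\epsilon^{-4}$ and $\epsilon^{-3}$ with momentum and constant batches. Their critical-distance bounds require a smooth concave side. They leave open both lower bounds and the case of a nonsmooth $H$ with bounded second moments, and those two questions are our starting point. Slow examples for DCA itself are known (e.g. Gratton and Toint, 2026), but they do not constrain other methods.

**Lower bounds in nonconvex optimization.** The bounds of Carmon et al. (2020) and Arjevani et al. (2023) use a chain whose dimension and Lipschitz constant, relative to the accuracy, grow polynomially with its length. Fixed-dimensional bounds (Vavasis, 1993; Hollender and Zampetakis, 2023) also let $M/\epsilon$ grow.

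For Goldstein stationarity of Lipschitz functions, Kornowski and Shamir (2022) prove a randomized $\Omega(\log(1/\delta))$ bound at constant accuracy. Cutkosky et al. (2023) and Kornowski (2026a) prove $\Omega(\delta^{-1}\epsilon^{-3})$ bounds with noisy and exact gradients, respectively. Exponential bounds are known for deterministic methods (Ding and Yuan, 2026; Kornowski, 2026b) and for the stronger goal of approaching a point with a small Clarke subgradient (Kornowski and Shamir, 2021).

These results concern local oracles for $F$, and DC structure can defeat them. For example, Lipschitz components restore dimension-free deterministic guarantees, given a directional oracle (Kong and Lewis, 2022).

**Contributions.**

- For $L$-smooth components with $M=O_\gamma(\epsilon)$, we prove that $(L\Delta/\epsilon^2)^{1-\gamma}$ **rounds of exact convex programming** are necessary, in polylogarithmic dimension (Theorem 1).
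- We deduce a **$2^{d^c}$ lower bound at constant accuracy** for DC criticality (Theorem 2).
- We determine the **stochastic complexity with a nonsmooth concave part** and bounded second moments, up to an arbitrarily small loss in the exponent (Proposition 1 and Theorem 3).
- We prove the corresponding bound for the **DCA fixed-point residual** (Theorem 4).

**Notation.** Norms are Euclidean. We write $\mathcal N_X(x)$ for the normal cone of $X$ at $x$, and $f^*$ for the convex conjugate of $f$.

## 2 Setup, oracles, and criticality criteria

### 2.1 Problem and oracles

**Assumption 1 (Lipschitz components).** $G,H:\mathbb R^d\to\mathbb R$ are convex and $M$-Lipschitz, and $F(0)-\inf F\le\Delta$.

The algorithm knows $G$ and has unlimited computation, memory and randomness. Our instances are differentiable, and $H$ is accessed as follows.

**Definition 1 (Convex-programming oracle).** A *program* is a proper, closed, strongly convex function $\phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, with any positive modulus. The oracle returns
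$$x_\phi:=\arg\min_x\{H(x)+\phi(x)\},\qquad H(x_\phi),\qquad \nabla H(x_\phi).$$
In one *round*, the algorithm submits up to $Q$ programs at once.

The indicator of a point gives a first-order query, and a quadratic gives a proximal query. Subproblems involving only $G$ are free. The model therefore contains DCA, its proximal and momentum variants, bundle methods, and methods based on Moreau envelopes.

In the *online* version, $H=\mathbb E[h_\xi]$ with every $h_\xi$ convex. Each round draws a fresh sample and is answered with $h_\xi$ in place of $H$.

### 2.2 Criticality criteria

Let $\partial_\delta G(x)$ be the convex hull of all subgradients of $G$ at points within distance $\delta$ of $x$. Define
$$\mathcal D_\delta(x):=\operatorname{dist}\bigl(\partial_\delta G(x),\,\partial_\delta H(x)\bigr).$$
For differentiable $H$, the measure $\mathcal D:=\mathcal D_0$ is the critical distance used by Chayti and Jaggi.

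The requirement $\mathcal D_\delta(x)\le\epsilon$ is weak. It holds whenever $G$ and $H$ have $\epsilon$-close subgradients at two points within $\delta$ of $x$. It also holds at every $(\delta,\epsilon)$-Goldstein point of $F$, because the Clarke subdifferential of $F$ lies in $\partial G-\partial H$. Our lower bounds thus cover those notions too. If both components are $L$-smooth, then
$$\mathcal D_\delta(x)\ge\|\nabla F(x)\|-2L\delta.\tag{2}$$

The following benchmark comes from the standard descent argument for proximal DCA.

**Proposition 1 (Upper bound).** *Let Assumption 1 hold, and let unbiased subgradients of $H$ with variance at most $\sigma^2$ be available. Proximal DCA with $T=\lceil128\Delta/(\delta\epsilon)\rceil$ steps and batch size $\max\{1,\lceil64\sigma^2/\epsilon^2\rceil\}$ finds a point with $\mathcal D_\delta\le\epsilon$ with probability at least $3/4$.*

*Proof.* Put $\varrho=\epsilon/\delta$. Write the batch average at $x$ as $g=w+e$, with mean $w\in\partial H(x)$. Let $x^+$ minimize $G(y)-\langle g,y\rangle+\frac\varrho2\|y-x\|^2$. Strong convexity of this subproblem and convexity of $H$ give
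$$F(x^+)-F(x)\le\langle e,x^+-x\rangle-\varrho\|x^+-x\|^2\le\frac{\|e\|^2-\varrho^2\|x^+-x\|^2}{2\varrho}.$$
At a uniformly random step, telescoping yields $\mathbb E[\varrho^2\|x^+-x\|^2+\|e\|^2]\le3\epsilon^2/64$. With probability at least $3/4$, both terms are at most $\epsilon^2/4$. Then $\|x^+-x\|\le\delta$, and $g-\varrho(x^+-x)\in\partial G(x^+)$ is within $\epsilon$ of $w$. ∎

## 3 Hard instance

Fix integers $q\ge16$, $b\ge2$ and $K\ge1$. Put $n=bK$, let $m$ be the least integer with $q^{2m}\ge16n$, and set
$$\nu=q^{-2m},\qquad A=\frac{8^{m+1}}{\nu},\qquad \omega_0=\frac1{128q},\qquad \Lambda=\frac{2^{m+6}A}{\omega_0^2}.\tag{3}$$
In particular, $n\nu\le1/16$ and $2b\le A\le\Lambda/2$.

### 3.1 A single link

A link has a scale $\theta>0$, a scalar input $s$, and variables $z\in\mathbb R^m$, which we call its *rungs*. With $z_{m+1}:=0$, define
$$\ell_0(z)=\sum_{i=1}^m2^{-i}z_i,\qquad \ell_i(z)=2z_i+z_{i+1}-\theta\quad(1\le i\le m).$$
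For a probability vector $p=(p_0,\dots,p_m,p_\star)$, put
$$v(p)=(q^{-i}p_i)_{i=0}^m,\qquad \omega(p)=(1-\nu)\bigl(1-\|v(p)\|^2\bigr)+\nu p_\star\in[0,1].$$
The output of the link is
$$\Psi_\theta(z,s):=\max_p\Bigl\{\sum_{i=0}^mp_i\ell_i(z)-\theta p_\star+s\,\omega(p)\Bigr\}.\tag{4}$$
This is a maximum of affine functions with nonnegative slopes, so it is convex and nondecreasing in $(z,s)$. Taking $p_0=1$ shows that $\Psi_\theta\ge\ell_0$.

We use three terms:

- The link is *closed* if the maximizer has $p_0=1$. Then $\omega=0$ and the output is $\ell_0(z)$.
- The link is *erased* if the maximizer has $p_\star=1$. Then $\omega=1$ and the output is $s-\theta$.
- Rung $i$ is *saturated* if $z_i\ge8^i\theta/2$.

### 3.2 The chain

**Levels.** Let $W_0$ be the empty word, and let $W_k$ consist of $b$ repetitions of "$W_{k-1}$ followed by the letter $k$". Write $W_K=k_1k_2\cdots k_N$. Then
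$$b^K\le N\le2b^K,\qquad k_{t+1}\le k_t+1.$$
Link $t$ has scale $\theta_t=\Lambda^{k_t}$. If it is the $j$-th letter $k$ in its copy of $W_k$, its *label* is $c_t=(k,j)$. There are only $n$ labels.

**Coordinates.** Fix an integer $P\ge4\Lambda^4$ and a dimension $d\ge nmP^2$. Each label $c=(k,j)$ and rung $i$ receive a block $x_{c,i}\in\mathbb R^{P^2}$. Let $X$ be the compact convex set defined by
$$x_{c,i}\ge0,\qquad\|x_{c,i}\|\le\lambda_{c,i}:=(8q)^i\Lambda^k,$$
with any leftover coordinates equal to zero. Let $Y=\{y:\operatorname{dist}(y,X)\le2\}$.

**Hidden directions.** Divide the $P^2$ coordinates of a block into $P$ groups of size $P$. The unit vector $u_t$ has one nonzero entry in each group, equal to $P^{-1/2}$, at a uniformly random position. All these choices are independent. Define
$$z^t_i(y)=q^{-i}\bigl(\langle u_t,y_{c_t,i}\rangle+3\bigr),\qquad s_{N+1}=1,\qquad s_t=\Psi_{\theta_t}\bigl(z^t(y),s_{t+1}\bigr).\tag{5}$$
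The function $S(y):=s_1$ is convex. We call link $t$ *quiet* at $y$ if
$$\ell_0(z^t(y))\le\theta_t/(4\Lambda).$$

**The components.** Let $\chi_a(x)=\max_{\|g\|\le a}\{\langle g,x\rangle-\|g\|^2/12\}$. This is a Huber function, whose gradient is the projection of $6x$ onto the ball of radius $a$. Set
$$G(x)=\min_{y\in X}\chi_6(x-y),\qquad H(x)=\min_{y\in Y}\{S(y)+\chi_5(x-y)\}.\tag{6}$$
Only $H$ depends on the hidden directions.

### 3.3 Discussion of the construction

**Why a steep chain cannot work.** In a chain construction, descent stalls at some point $x^t$ when only the first $t$ directions are known. The gradient there is orthogonal to the known subspace. In the usual chains, $F$ falls steeply from each such point to the next. The following result shows that Lipschitz components allow only polylogarithmically many such points, however their scales are arranged.

**Proposition 2 (Few steeply connected stalling points).** *Let $G,H$ be convex and differentiable, let $G$ be $M$-Lipschitz, and let $0<\epsilon\le M$. Let $J\ge1$ be an integer. Suppose that $x^1,\dots,x^T$ satisfy, for all $s<t$,*
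$$\langle\nabla F(x^t),x^s-x^t\rangle\le0,\qquad \max\{1,\epsilon\|x^s-x^t\|\}\le F(x^s)-F(x^t)<2^J.$$
*Then $T\le(54JM/\epsilon)^{17M^2/\epsilon^2}$.*

The proof is in Appendix D, and the theorems do not use it. It explains the design: the average slope between stalling points must be small, although the gradient must stay large.

**How the links achieve this.** By the chain rule, each link receives a weight. It spends part of that weight on its own rungs and passes a fraction $\omega$ to the next link. The squared weights telescope, so the gradient norm does not grow with $N$.

Weight spent on a saturated rung may be cancelled by $\nabla G$. The slopes $q^{-i}$ keep this loss within a constant multiple of the useful part, up to an additive $\nu$ in squared norm. Finally, a link that passes on appreciable weight erases the smaller links just before it. This frees their blocks, so that $N$ links can share $n$ labels.

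**Connection to existing constructions.** Random hidden directions are a standard device (Woodworth and Srebro, 2016; Carmon et al., 2020), as is smoothing by infimal convolution (Guzmán and Nemirovski, 2015). Reusing coordinates at geometric scales goes back to Klee and Minty (1972). To our knowledge, the link (4) and its analysis are new.

## 4 Analysis: links, gradients, and hidden directions

### 4.1 Properties of a link

**Lemma 1 (Link inequalities).** *Let $s>0$ and $0<z_i\le2\cdot8^i\theta$ for all $i$. Then (4) has a unique maximizer $p$, and $\Psi_\theta$ is differentiable at $(z,s)$ with $\partial_s\Psi_\theta=\omega:=\omega(p)$. Put $v=v(p)$ and $w_i=q^{-i}\partial_{z_i}\Psi_\theta\ge0$. Then:*

*(a) $\|w\|\le3\|v\|$ and $\|v\|^2\le1-\omega^2\le2\|v\|^2+2\nu$.*

*(b) $\sum_{i\text{ unsaturated}}w_i^2\ge\frac1{4q^2}\bigl(\frac78\|v\|^2-\nu\bigr)$.*

*(c) If $s\ge A\theta$, the link is erased. In all cases, $\Psi_\theta\le\max\{s,2A\theta\}$.*

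*(d) If $\ell_0(z)\le2^{-m}\theta/6$ and $s\le\theta/4$, the link is closed.*

*(e) $\Psi_\theta\ge2^{-m-5}\omega^2\theta$.*

*Proof sketch.* When rung $i$ is saturated, a later piece is at least as large as $\ell_{i-1}$. Optimality of $p$ then makes $v_{i-1}$ smaller than a later coordinate by a factor $q$, which gives (b). Parts (c)–(e) compare $p$ with the vertices $p_\star=1$ and $p_0=1$. See Appendix A. ∎

### 4.2 The gradient stays large

**Lemma 2 (Gradient of the chain).** *At every $y\in Y$, the function $S$ is differentiable, $0<S(y)\le\Lambda^{K+1}$, and $\|\nabla S(y)\|\le4$. If link $N$ is quiet at $y$, then every $\bar x\in X$ with $\|\bar x-y\|\le2$ satisfies*
$$\operatorname{dist}\bigl(\nabla S(y),\mathcal N_X(\bar x)\bigr)\ge\frac1{32q}.$$

*Proof sketch.* Cut the chain after every link with $\omega\le\omega_0$. Within each piece, unerased links have different labels, so their gradients are orthogonal. The first piece places constant weight on unsaturated rungs, and the remaining pieces contribute at most $4\omega_0$. See Appendix B. ∎

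**Lemma 3 (No early critical points).** *The functions in (6) are convex, $6$-Lipschitz and $6$-smooth, and $F(0)-\inf F\le\Lambda^{K+1}$. If link $N$ is quiet at some minimizer $y$ in the definition of $H(x)$, then $\|\nabla F(x)\|\ge1/(32q)$.*

*Proof.* Both functions are infimal convolutions with some $\chi_a$. Their conjugates are therefore $\frac16$-strongly convex, with domain in the ball of radius $a$. This gives the regularity claims and $\|\nabla H\|\le5$. Moreover, $\nabla H(x)=\nabla\chi_5(x-y)$ for every minimizer $y$.

Let $\bar x$ be the projection of $x$ onto $X$. Then
$$F(x)\ge\chi_6(x-\bar x)-S(\bar x)-\chi_5(x-\bar x)\ge-\Lambda^{K+1},$$
while $F(0)=-H(0)\le0$.

The vector $\nabla G(x)=\nabla\chi_6(x-\bar x)$ lies in $\mathcal N_X(\bar x)$. If $\|x-\bar x\|\ge1$, its norm is $6$, so $\|\nabla F(x)\|\ge1$.

Otherwise $x\in Y$. First-order optimality of $y$ in the direction $x-y$ gives
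$$\min\{6\|x-y\|,5\}\,\|x-y\|\le\langle\nabla S(y),x-y\rangle\le4\|x-y\|.$$
Hence $\|x-y\|\le2/3$ and $\|y-\bar x\|<2$. Thus $y$ is interior to $Y$, and $\nabla H(x)=\nabla S(y)$. Lemma 2 completes the proof. ∎

### 4.3 One round reveals one link

Define $S_j$ by starting the recursion (5) from $s_j=\ell_0(z^j(y))$. Define $H_j$ by (6) with $S_j$ in place of $S$. These functions depend only on $u_1,\dots,u_j$. Monotonicity of the links gives $S_j\le S$ and $H_j\le H$.

**Lemma 4 (Simulation of a program).** *Fix $j\le N$, the vectors $u_1,\dots,u_{j-1}$, and a program $\phi$. With probability at least $1-Ne^{-P/(8\Lambda^4)}$, both of the following hold:*

- *the oracle answers for $H$ and $H_j$ coincide;*
- *link $N$ is quiet at a minimizer in the definition of $H(x_\phi)$.*

*Proof sketch.* A link is very likely to be quiet at a point chosen independently of its direction. The difficulty is that the solution for $H_j$ depends on $u_j$. However, $S_j$ is nondecreasing in the output of link $j$, so a minimizer gains nothing by raising that output. See Appendix C. ∎

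### 4.4 Lower bounds: critical-distance criterion

**Theorem 1 (Rounds of convex programming).** *For every $\gamma\in(0,1)$ there is $C=C(\gamma)\ge2$ with the following property. Let $L,\Delta,\epsilon>0$ and $Q\ge1$, and suppose that*
$$\kappa:=L\Delta/\epsilon^2\ge C,\qquad d\ge(\ln(Q\kappa))^C.$$
*Then there are a fixed $G$ and a random $H$ on $\mathbb R^d$, both $L$-smooth, that satisfy Assumption 1 with $M=C\epsilon$. The output $\hat x$ of any algorithm using at most $\kappa^{1-\gamma}$ rounds satisfies*
$$\Pr\bigl(\|\nabla F(\hat x)\|\ge2\epsilon\bigr)\ge7/8.$$

*Proof.* **Step 1 (simulation).** Take $P=\lceil8\Lambda^4\ln(8QN^2)\rceil$. Consider an algorithm with at most $N-1$ rounds, and fix its random seed. Treat its output as one more round, containing the indicator of $\hat x$.

Run the algorithm against a simulator that answers round $j$ using $H_j$. In this run, the programs of round $j$ depend only on $u_1,\dots,u_{j-1}$. By a union bound, the conclusions of Lemma 4 hold for all of them with probability at least
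$$1-QN^2e^{-P/(8\Lambda^4)}\ge7/8.$$
On that event the simulated and true runs coincide, by induction on rounds. Lemma 3 then gives $\|\nabla F(\hat x)\|\ge1/(32q)$.

**Step 2 (scaling).** Put $\alpha=64q\epsilon$. Replace $G(x)$ by $\frac{6\alpha^2}{L}G\bigl(\frac{Lx}{6\alpha}\bigr)$, and do the same for $H$. This change maps programs to programs. The new components are $L$-smooth and $384q\epsilon$-Lipschitz, and the gradient bound of Step 1 becomes $2\epsilon$. The initial gap is at most $\Delta$ provided that
$$\kappa_K:=6(64q)^2\Lambda^{K+1}\le\kappa.$$

**Step 3 (parameters).** Let $a=\lceil6/\gamma\rceil$, $q=2^a$ and $b=K^a$, with $K\ge2$. By (3),
$$\Lambda=2^{23}q^2(q^{2m})^{1+2/a},\qquad 16K^{a+1}\le q^{2m}\le16q^2K^{a+1}.$$
As $K\to\infty$ with $a$ fixed, we have $\ln N\sim aK\ln K$ and $\ln\kappa_{K+1}\sim(1+2/a)(a+1)K\ln K$. Therefore
$$\frac{\ln N}{\ln\kappa_{K+1}}\longrightarrow\frac1{(1+2/a)(1+1/a)}\ge1-\frac3a>1-\gamma.$$
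Choose the largest $K$ with $\kappa_K\le\kappa$. If $C$ is large enough, then $N-1\ge\kappa_{K+1}^{1-\gamma}\ge\kappa^{1-\gamma}$.

Finally, $K\le\ln\kappa$, and $n$, $m$, $\Lambda$ and $\ln N$ are bounded by polynomials in $K$. After enlarging $C$, we have $nmP^2\le(\ln(Q\kappa))^C$ and $384q\le C$. ∎

Taking $L=\epsilon/(4\delta)$ and using (2), we see that $\mathcal D_\delta\le\epsilon$ requires $(\Delta/(4\delta\epsilon))^{1-\gamma}$ rounds. Proposition 1 achieves it with $O(\Delta/(\delta\epsilon))$ exact subgradients.

**Theorem 2 (Intractability at constant accuracy).** *There are absolute constants $\epsilon_0,c>0$ such that the following holds for all large $d$. There is a random instance on $\mathbb R^d$ with $M=\Delta=1$ on which every algorithm solving at most $2^{d^c}$ programs has*
$$\Pr\bigl(\mathcal D_\delta(\hat x)\le\epsilon_0\bigr)\le1/8\qquad\text{for every }0\le\delta\le2^{-d}.$$

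*Proof.* Apply Theorem 1 with $\gamma=1/2$, $Q=\Delta=1$, $\epsilon=\epsilon_0:=1/C$ and $L=\epsilon_0^2\exp(d^{1/C})$. Put $c=1/(2C)$. For large $d$ we have $\kappa^{1/2}\ge2^{d^c}$ and $2L\delta<\epsilon_0$. Now use (2). ∎

## 5 Stochastic and dual variants

### 5.1 Online samples

**Theorem 3 (Online lower bounds).** *Fix $\gamma$, let $C$ be as in Theorem 1, and let $\sigma\ge C\epsilon$. Choose a row of the table, and suppose that $\kappa\ge C$ and $d\ge(\ln(Q\kappa))^C$.*

| Additional assumption | Target | $\kappa$ |
|---|---|---|
| none | $\mathcal D_\delta\le\epsilon$ | $\Delta/(4\delta\epsilon)$ |
| $H$ is $L$-smooth | $\mathcal D\le\epsilon$ | $L\Delta/\epsilon^2$ |
| $\mathbb E\lVert\nabla h_\xi(x)-\nabla h_\xi(y)\rVert^2\le L^2\lVert x-y\rVert^2$ | $\mathcal D\le\epsilon$ | $CL\Delta/(\sigma\epsilon)$ |

*There is a random instance satisfying that assumption and Assumption 1 with $M=C\epsilon$, whose samples are convex and obey $\mathbb E\|\nabla h_\xi(x)\|^2\le\sigma^2$ for all $x$. On it, every online algorithm using at most*
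$$\frac{\kappa^{1-\gamma}\sigma^2}{8C^2\epsilon^2}$$
*samples meets the target with probability at most $1/4$.*

*Proof.* Put $\beta=(C\epsilon/\sigma)^2\le1$. For the three rows, take the instance of Theorem 1 with smoothness $\epsilon/(4\delta)$, $L$ and $L\sqrt\beta$, respectively. Let $h_\xi=H/\beta$ with probability $\beta$, and $h_\xi=0$ otherwise. The second moment is at most $(C\epsilon)^2/\beta=\sigma^2$. In the third row, the averaged smoothness constant is $L$.

A zero sample needs no oracle call. A program $\phi$ for a nonzero sample is equivalent to the program $\beta\phi$ for $H$. By Markov's inequality, more than $\kappa^{1-\gamma}$ nonzero samples occur with probability at most $1/8$. Stop the algorithm if this happens, and apply Theorem 1 and (2). ∎

**Remark 1 (Comparison).** The first row matches Proposition 1 up to a factor $O_\gamma(\kappa^\gamma)$. The other rows nearly match the exponents $4$ and $3$ of Chayti and Jaggi. For gradient oracles in polynomial dimension, Arjevani et al. (2023) prove those two exponents without any loss. They also consider the sampling scheme used above and discard it, because the gradient of their chain grows with its length.

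### 5.2 The DCA fixed-point residual

For an objective $f-r_2$ with $f$ strongly convex, let $\mathcal T(w)=\arg\min_y\{f(y)-\langle w,y\rangle\}$ solve the DCA subproblem. Under their second criterion, Chayti and Jaggi return a pair $x\in\operatorname{dom}f$, $w\in\partial r_2(x)$ with small residual
$$R(x;w)=\|\mathcal T(w)-x\|^2.$$
This needs no smoothness of $r_2$, but its cost is polynomial in the inverse modulus of strong convexity. The duality of Toland (1979) shows that this cost is also unavoidable.

**Theorem 4 (Residual lower bound).** *Fix $\gamma$ and let $C$ be as in Theorem 1. Suppose that $\kappa:=\Delta/(\rho\epsilon^2)\ge C$ and $d\ge(\ln(Q\kappa))^C$. There are $\rho$-strongly convex functions $r_2$ (known and finite) and $f$ (random and closed) such that:*

- *$\operatorname{dom}f$ lies in the ball of radius $C\epsilon$;*
- *the point $\mathcal T(0)$ minimizes $f-r_2$ to within $\Delta$;*
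- *any algorithm accessing $f$ through at most $\kappa^{1-\gamma}$ rounds of $Q$ evaluations of $\mathcal T$ returns a pair with $R\le\epsilon^2$ with probability at most $1/8$.*

*Proof.* Take the instance of Theorem 1 with $L=1/\rho$, and put $f=H^*$. Then $\mathcal T=\nabla H$.

Before scaling, $\operatorname{dom}f$ lies in the ball of radius $5$. On the ball of radius $6$, the conjugate $G^*$ agrees with the finite function
$$r_2(x)=\max_{y\in X}\langle x,y\rangle+\|x\|^2/12.$$
Scale $r_2$ along with $G^*$. For $x\in\operatorname{dom}f$, the relation $w\in\partial r_2(x)$ then means $x=\nabla G(w)$. Hence $R(x;w)=\|\nabla F(w)\|^2$, and Theorem 1 applies to the output $w$.

For the gap, the inequality $G\ge H+\inf F$ gives $f-r_2\ge\inf F$. At $x=\mathcal T(0)$ we have $f(x)=-H(0)$ and $r_2(x)\ge-G(0)$, so $(f-r_2)(x)\le F(0)$. ∎

## 6 Discussion and Conclusion

**What was proved.** Criticality is the weakest of the standard solution concepts for DC programs. Even at constant accuracy, with Lipschitz components, it cannot be reached with polynomially many convex programs. The polynomial dependence of known guarantees on $L$, $1/\delta$ or $1/\rho$ therefore cannot be exchanged for a polynomial in the dimension.

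**Limitations and future directions.**

- **Exponents.** The Lipschitz ratio in our construction is $M/\epsilon=2^{O(1/\gamma)}$, and the constants $\epsilon_0$ and $c$ are small. We do not know whether $\gamma=0$ is possible at a fixed ratio, or whether $2^{\Omega(d)}$ programs are needed.
- **Structured models.** These are oracle bounds for the class in Assumption 1. They do not show that Examples 1 and 2 are hard.
- **Sample reuse.** Theorem 3 allows each sample to be used for one round only.
- **Uncertified residuals.** Theorem 4 concerns a returned pair $(x,w)$. It does not cover the minimum of $R(x;w)$ over subgradients that the algorithm need not find.

## Appendix A. Proof of Lemma 1

Write $\Phi(p)$ for the maximand in (4). Since $\|v\|^2\le\|v\|\le1-p_\star$, every probability vector satisfies
$$1-\|v\|^2-\nu\le\omega(p)\le\min\{1-\|v\|^2,\ 1-\nu(1-p_\star)\}.\tag{7}$$

**Step 1 (gradient).** The function $\Phi$ is strictly concave on the simplex, because $s>0$ and $v(p)$ determines $p$. Its maximizer is therefore unique. Danskin's theorem gives differentiability, $\partial_s\Psi_\theta=\omega$, and
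$$w_i=(2q)^{-i}v_0+2v_i+\mathbf 1_{\{i\ge2\}}\,v_{i-1}/q.$$
Thus $\|w\|\le3\|v\|$ and $w_i\ge v_{i-1}/(2q)$. The rest of (a) follows from (7) and $1-\omega\le1-\omega^2\le2(1-\omega)$.

**Step 2 (saturated rungs).** We first show that
$$0\le j<j'\le m\ \text{ and }\ \ell_{j'}\ge\ell_j\quad\Longrightarrow\quad v_j\le v_{j'}/q.\tag{8}$$
This is clear if $p_j=0$. Otherwise, moving mass from $j$ to $j'$ cannot increase $\Phi$, so
$$\ell_{j'}-\ell_j+2s(1-\nu)\bigl(q^{-j}v_j-q^{-j'}v_{j'}\bigr)\le0.$$
This implies (8).

If rung $i\ge2$ is saturated, then $\ell_i-\ell_{i-1}\ge z_i-2z_{i-1}\ge0$, so $v_{i-1}\le v_i/q$.

If rung $1$ is saturated, let $z_j$ be the largest coordinate of $z$. Then $z_j\ge\theta$ and $\ell_j\ge2z_j-\theta\ge z_j\ge\ell_0$, so $v_0\le\|v\|/q$.

Together these give $\sum_{i\text{ saturated}}v_{i-1}^2\le2\|v\|^2/q^2\le\|v\|^2/8$. Also, $\sum_{i=1}^mv_{i-1}^2=\|v\|^2-v_m^2\ge\|v\|^2-\nu$. Subtracting and using $w_i\ge v_{i-1}/(2q)$ proves (b).

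**Step 3 (erasure).** Every piece satisfies $\ell_i+\theta\le6\cdot8^m\theta$. By (7), every probability vector $p$ has
$$\Phi(p)\le s-\theta+(1-p_\star)(6\cdot8^m\theta-\nu s).$$
If $s\ge A\theta$, the last factor is negative, and the maximum is attained at $p_\star=1$. Otherwise $\Psi_\theta\le s+6\cdot8^m\theta\le2A\theta$. This proves (c).

**Step 4 (closing).** Suppose $\ell_0\le2^{-m}\theta/6$. Then all $z_i\le\theta/6$, so $\ell_i\le-\theta/2$ for $i\ge1$. By (7), $\omega(p)\le1-p_0^2\le2(1-p_0)$. Hence
$$\Phi(p)\le\ell_0+(1-p_0)(2s-\theta/2).$$
If $s\le\theta/4$, the vertex $p_0=1$ is the maximizer. This proves (d).

**Step 5 (output).** If $\ell_0>2^{-m}\theta/6$, then (e) follows from $\Psi_\theta\ge\ell_0$. If (d) applies, then $\omega=0$ and (e) is immediate. In the remaining case $s>\theta/4$. Expand the concave quadratic $\Phi$ around its maximizer and evaluate it at the vertex $p_0=1$. The linear term is nonpositive, so
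$$\Psi_\theta-\ell_0\ge(1-\nu)s(1-p_0)^2\ge\frac\theta8\cdot\frac{\omega^2}4.$$
This proves (e). ∎

## Appendix B. Proof of Lemma 2

**Step 1 (range and chain rule).** Since $u_t$ is a nonnegative unit vector and $y\in Y$,
$$q^{-i}\le z^t_i(y)\le q^{-i}(\lambda_{c_t,i}+5)\le2\cdot8^i\theta_t.$$
In particular, $s_t\ge\ell_0(z^t)>0$, and Lemma 1 applies to every link. Part (c) and backward induction give $S(y)\le2A\Lambda^K\le\Lambda^{K+1}$.

Write $v^t,w^t,\omega_t$ for the quantities of link $t\ge1$, and put $\pi_t=\prod_{1\le r<t}\omega_r$. By the chain rule,
$$\nabla S(y)=\sum_{t=1}^N\pi_tg^t,$$
where $g^t$ equals $w^t_iu_t$ in block $(c_t,i)$ and vanishes elsewhere. An erased link has $g^t=0$ and $\omega_t=1$.

**Step 2 (erasing a subword).** Suppose that $k_r=k+1\ge2$ and $\omega_r>\omega_0$. We claim that every link in the copy of $W_k$ immediately before $r$ is erased.

Lemma 1(e) and (3) give $s_r\ge2A\Lambda^k$. The copy contains $b^{k-l+1}$ links of level $l$, so its scales sum to
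$$\sum_{l=1}^kb^{k-l+1}\Lambda^l\le2b\Lambda^k\le A\Lambda^k.$$
An erased link lowers its input by exactly its scale. Going backward through the copy, every input is therefore at least $A\Lambda^k$, and Lemma 1(c) erases each link in turn.

**Step 3 (orthogonality).** Cut $1,\dots,N$ into consecutive *runs*, ending a run after each $t$ with $\omega_t\le\omega_0$.

Within a run, unerased links have distinct labels. Indeed, suppose that $t<t'$ in one run share a label of level $k$. They lie in different copies of $W_k$. The position $r$ just after the first copy has level $k+1$ and satisfies $t<r<t'$. Hence $\omega_r>\omega_0$, and Step 2 shows that $t$ is erased.

For a run $I$ starting at $t_0$, orthogonality and Lemma 1(a) give
$$\Bigl\|\sum_{t\in I}\pi_tg^t\Bigr\|^2\le9\sum_{t\in I}\pi_t^2(1-\omega_t^2)=9\sum_{t\in I}(\pi_t^2-\pi_{t+1}^2)\le9\pi_{t_0}^2.$$
The $l$-th run starts with weight at most $\omega_0^{l-1}$. Thus $\|\nabla S(y)\|\le3/(1-\omega_0)\le4$. The runs after the first contribute a vector of norm at most $4\omega_0=1/(32q)$.

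**Step 4 (weight on unsaturated rungs).** Suppose link $N$ is quiet. Its input is $1\le\theta_N/4$, so Lemma 1(d) gives $\omega_N=0$. The first run therefore ends at a link with $\omega_t\le\omega_0$.

Let $U$ be the set of unerased links in that run, so that $|U|\le n$. Telescoping and Lemma 1(a) give
$$\frac78\le1-\omega_0^2\le\sum_{t\in U}\pi_t^2(1-\omega_t^2)\le2\sum_{t\in U}\pi_t^2\|v^t\|^2+2n\nu.$$
Since $n\nu\le1/16$, we have $\sum_{t\in U}\pi_t^2\|v^t\|^2\ge3/8$. By Lemma 1(b),
$$\sum_{t\in U}\ \sum_{i\text{ unsaturated}}(\pi_tw^t_i)^2\ge\frac1{4q^2}\Bigl(\frac{21}{64}-\frac1{16}\Bigr)\ge\frac1{16q^2}.\tag{9}$$

**Step 5 (normal cone).** Let $\zeta\in\mathcal N_X(\bar x)$. Fix $t\in U$ and an unsaturated rung $i$, and write $c=c_t$ and $\lambda=\lambda_{c,i}$. Then $\langle u_t,y_{c,i}\rangle+3<\lambda/2$, and hence $\langle u_t,\bar x_{c,i}\rangle<\lambda/2$.

The vector $e=u_t-\bar x_{c,i}/\lambda$ satisfies $\|e\|\le2$ and $\langle u_t,e\rangle\ge1/2$. Since $\lambda u_t$ is feasible for this block, $\langle\zeta_{c,i},e\rangle\le0$. Therefore
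$$\|\pi_tw^t_iu_t-\zeta_{c,i}\|\ge\pi_tw^t_i/4.$$
These blocks are distinct. By (9), the gradient of the first run is at distance at least $1/(16q)$ from $\zeta$. The later runs reduce this distance by at most $1/(32q)$. ∎

## Appendix C. Proof of Lemma 4

Put $\eta=e^{-P/(8\Lambda^4)}$.

**Step 1 (a fixed point).** For a fixed unit vector $a\in\mathbb R^{P^2}$, the variable $\langle u_t,a\rangle$ is a sum of $P$ independent terms. Its mean is at most $P^{-1/2}\le\Lambda^{-2}/2$. The squared lengths of the ranges of the terms sum to at most $4/P$. Hoeffding's inequality gives
$$\Pr\bigl(\langle u_t,a\rangle>\Lambda^{-2}\bigr)\le\eta.$$
For fixed $y\in Y$, put $\bar y=\sum_i(2q)^{-i}y_{c_t,i}$. Then
$$\|\bar y\|\le4^{m+1}\theta_t\le\frac{\Lambda\theta_t}8,\qquad \ell_0(z^t(y))\le\langle u_t,\bar y\rangle+\frac3{2q-1}\le\langle u_t,\bar y\rangle+\frac{\theta_t}{8\Lambda}.$$
So link $t$ is quiet at $y$ with probability at least $1-\eta$.

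**Step 2 (a quiet tail).** Suppose links $j,\dots,N$ are all quiet at $y\in Y$. We claim that they are all closed.

Quietness gives the first hypothesis of Lemma 1(d). Link $N$ has input $1\le\theta_N/4$. If link $t+1$ is quiet and closed, then $k_{t+1}\le k_t+1$ gives
$$s_{t+1}\le\theta_{t+1}/(4\Lambda)\le\theta_t/4.$$
The claim follows by backward induction. In particular, $S(y)=S_j(y)$.

**Step 3 (link $j$).** Put $Z(y)=\ell_0(z^j(y))$ and $\bar s=\theta_j/(4\Lambda)$. Write $S_j(y)=V(y,Z(y))$, where $V$ composes the first $j-1$ links. The function $V$ is continuous, nondecreasing in its second argument, and determined by $u_1,\dots,u_{j-1}$. Define
$$E(x,y,s)=\phi(x)+\chi_5(x-y)+V(y,s),\qquad (x,y)\in\mathbb R^d\times Y.$$
All minima below exist, because $Y$ is compact and $\phi$ is closed and strongly convex.

Choose a minimizer $(x',y')$ of $E(\cdot,\cdot,\bar s)$ without reference to $u_j,\dots,u_N$. By Step 1, $Z(y')\le\bar s$ with probability at least $1-\eta$. On this event, every $(x,y)$ with $Z(y)>\bar s$ satisfies
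$$E(x,y,Z(y))\ge E(x,y,\bar s)\ge E(x',y',\bar s)\ge E(x',y',Z(y')).$$
Hence $E(x,y,Z(y))$ has a minimizer $(x'',y'')$ at which link $j$ is quiet. Choose it as a function of $u_1,\dots,u_j$. Then $x''$ minimizes $H_j+\phi$, and $y''$ attains the minimum defining $H_j(x'')$.

**Step 4 (later links).** The point $y''$ is independent of $u_{j+1},\dots,u_N$. By Step 1, all later links are quiet there, except with probability at most $(N-j)\eta$. When they are, Step 2 gives
$$H(x'')\le S(y'')+\chi_5(x''-y'')=H_j(x'')\le H(x'').$$
Thus $y''$ also attains the minimum defining $H(x'')$, and link $N$ is quiet at it.

Since $H\ge H_j$ with equality at $x''$, this point is the unique minimizer of $H+\phi$. The differentiable function $H-H_j\ge0$ vanishes there, so the two gradients agree as well. The total failure probability is at most $N\eta$. ∎

## Appendix D. Proof of Proposition 2

Put $g^t=\nabla G(x^t)$ and $\tau_t=F(x^1)-F(x^t)\in[0,2^J)$.

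**Step 1 (monotonicity).** For $s<t$, convexity of $G$, convexity of $H$ and the hypotheses give
$$\langle g^s-g^t,x^s-x^t\rangle\ge G(x^s)-G(x^t)-\langle g^t,x^s-x^t\rangle\ge\tau_t-\tau_s\ge\epsilon\|x^s-x^t\|.$$

**Step 2 (separation).** Consider the half-open dyadic subintervals $I$ of $[0,2^J)$ that have length at least one and contain some $\tau_t$. Put
$$\mathcal C_I=\operatorname{conv}\{g^t:\tau_t\in I\},\qquad B=\lceil16M/\epsilon\rceil.$$
Let $I<I'$ have the same length $l$ and be at distance $\Gamma\ge Bl$. Fix $\tau_{s_0}\in I$ and $\tau_{t_0}\in I'$, and put $e=x^{t_0}-x^{s_0}$. Then $\|e\|\le(\Gamma+2l)/\epsilon\le3\Gamma/(2\epsilon)$. For all $\tau_s\in I$ and $\tau_t\in I'$,
$$\langle g^t-g^s,e\rangle\ge\Gamma-4Ml/\epsilon\ge3\Gamma/4.$$
Therefore $\operatorname{dist}(\mathcal C_I,\mathcal C_{I'})\ge\epsilon/2$.

**Step 3 (counting).** Let $\bar g_I$ be the shortest vector in $\mathcal C_I$, and put $\mu(I)=\|\bar g_I\|^2\le M^2$. For $I'\subseteq I$, the projection inequality gives
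$$\mu(I')\ge\mu(I)+\|\bar g_{I'}-\bar g_I\|^2.$$
Call $I'\subseteq I$ *low* if $\mu(I')<\mu(I)+\epsilon^2/16$. The hulls of two low intervals are at distance less than $\epsilon/2$. By Step 2, there are at most $B+1$ low intervals of each length.

Every $\tau_t\in I$ lies either in a low unit interval or in a non-low half of a low interval. The first case accounts for at most $B+1$ points. The second involves at most $2(B+1)J$ intervals, in each of which $\mu$ has risen by at least $\epsilon^2/16$. Such a rise can occur at most $16M^2/\epsilon^2$ times along a nested sequence. Induction gives
$$T\le\bigl(3(B+1)J\bigr)^{\lfloor16M^2/\epsilon^2\rfloor+1}\le(54JM/\epsilon)^{17M^2/\epsilon^2}.\qquad∎$$
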